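# Sampled SeeUPO: Reverse-Order Agentic RL with Minimax Last-Iterate Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn agents are trained from sampled rollouts. The global convergence theorem for SeeUPO (Hu et al., 2026), a critic-free method that updates turns from last to first, assumes exact advantages and gives no rate.

We first determine what a finite-sample version requires. The theorem fails for some of the drifts it allows. Exponentially many rollouts are needed under the forward order, under simultaneous updates, and under the group-mean baseline. The same holds for every on-policy method that always improves in expectation.

We then prove that a sampled instance of SeeUPO converges almost surely to a global optimum, with unknown stochastic transitions and noisy rewards. It needs no critic, resets or coverage assumption. With $Z$ possible transcripts, its last iterate has expected suboptimality at most $35\sqrt{Z/N}$ after $N$ rollouts. This is minimax optimal, up to a universal constant, in the multi-turn contextual bandit with noisy rewards. With $T$ turns, $S$ states per turn and $A$ actions, $O(T^4SA/\varepsilon^2)$ rollouts suffice. This is optimal in $S$, $A$ and $\varepsilon$, with no logarithmic factor.

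## 1 Introduction

A language-model agent acts over several turns and is usually scored once, at the end. Critic-free reinforcement learning (RL) trains such agents without fitting a value function.

**SeeUPO** (Hu et al., 2026) treats each turn as an agent in heterogeneous-agent mirror learning (Kuba et al., 2022; Zhong et al., 2024). It updates the turns in reverse order, and multiplies the advantage by the importance ratios of the turns already updated. Its main result, Theorem 2, asserts that with exact advantages the values converge and every limit point is globally optimal.

Sampled guarantees for related methods come in two kinds. The first needs help with exploration. **RTPO** (Li et al., 2026) proves asymptotic convergence of reverse-order training, with environment forks and an exploration assumption. **Dynamic policy gradient** (Klein et al., 2024) restarts each turn from a full-support distribution. Barua and Khodadadian (2026) obtain nearly minimax last-iterate bounds for **natural policy gradient** with a generative model. Without such help, Robertson et al. (2025) prove asymptotic convergence of REINFORCE.

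The second kind bounds regret, and hence an average of the iterates. On trees, **dilated mirror descent** passes a regularized value backward along the sampled trajectory (Kozuno et al., 2021; Bai et al., 2022; Fiegel et al., 2023a,b). These methods are the closest relatives of ours. In Markov decision processes, **optimistic policy optimization** adds exploration bonuses (Luo et al., 2021). Recent work introduces regularized $Q$-functions (Li and Tsuchiya, 2026a) and attains regret $\widetilde O(\mathrm{poly}(T)\sqrt{SAN})$ even against adversarial losses (Kulkarni et al., 2026; Levy et al., 2026; Li and Tsuchiya, 2026b; Zhang, 2026).

*Can the reverse sweep itself find the optimum from sampled rollouts, and how fast?* We show that it can, at the optimal rate. When the same rollout is used to update a turn and to evaluate its importance ratio, the ratio is biased downward at rarely visited state-action pairs. The reverse order passes this bias to the earlier turns, where it acts as an exploration bonus.

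**Contributions.**

- **Convergence without exact advantages.** We prove almost sure global convergence for a class of drifts that includes KL and Tsallis divergences, with unknown transitions (Theorem 1).
- **Optimal last-iterate rates.** We prove the bounds in the abstract (Theorems 1 and 2) and a matching lower bound (Theorem 3). To our knowledge, Theorem 2 is the first bound for any algorithm that learns from ordinary rollouts and has the exact order $SA/\varepsilon^2$ for every fixed horizon.
- **Necessity of the design.** We separate the reverse order exponentially from the forward and simultaneous orders. We also show that monotone improvement is incompatible with efficient on-policy learning (Theorem 4).

**Organization.** Section 2 gives the model. Section 3 examines the existing guarantee. Section 4 presents the method and its guarantees, and Section 5 concludes. Formal statements and complete proofs are in Appendices A–E.

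## 2 Preliminaries

### 2.1 History-Level and State-Level Tasks

A task has disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_T$. Each turn has at most $A$ actions, where $A\ge2$. A rollout draws $s_1\sim\rho$, then $a_t\sim\pi(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$. It ends with a reward $R\in[0,1]$ whose conditional law depends only on $(s_T,a_T)$. The learner does not know $\rho$, $P$ or the reward law.

Write $J(\pi)=\mathbb E_\pi R$ and $J^*=\max_\pi J(\pi)$. Let $d^\pi(s)$ be the probability of visiting $s$. We discard states that no policy reaches.

In a **history-level task**, the state is the whole transcript so far. There are at most $n$ prompts and at most $W$ possible environment replies after any action. The number of complete transcripts is therefore at most
$$Z=nW^{T-1}A^T.$$
Here $d^\pi(s)=c(s)x^\pi(s)$, where $c(s)$ is the product of the environment's probabilities along $s$ and $x^\pi(s)$ is the product of the agent's. The case $W=1$ is the finite multi-turn contextual bandit of Hu et al., with reward noise allowed.

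In a **state-level task**, transcripts may merge, and we assume only that $|\mathcal S_t|\le S$.

### 2.2 SeeUPO and Bregman Drifts

For $t=T,\dots,1$, SeeUPO chooses the turn-$t$ policy $\bar\pi$ in a neighbourhood of $\pi_k$ to maximize
$$\mathbb E_{\pi_k}\Big[\Big(\frac{\bar\pi(a_t|s_t)}{\pi_k(a_t|s_t)}-1\Big)\prod_{v>t}\frac{\pi_{k+1}(a_v|s_v)}{\pi_k(a_v|s_v)}\,\hat A\Big]-\mathfrak D^t_{\pi_k}(\bar\pi).\tag{1}$$
This combines Equations 3 and 4 of Hu et al. The advantage $\hat A$ is the reward minus a baseline. The drift $\mathfrak D^t$ is nonnegative and vanishes, along with its gradient, at $\pi_k$.

We use Bregman drifts
$$B(p,p')=\sum_a\big[\varphi(p_a)-\varphi(p'_a)-\varphi'(p'_a)(p_a-p'_a)\big].$$
Call $\varphi$ **admissible** if it is continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $\varphi''$ nonincreasing and $\inf_x x\varphi''(x)>0$. Put
$$\kappa=\sup_p\sum_a\frac1{p_a\varphi''(p_a)}<\infty,$$
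where $p$ ranges over positive probability vectors with at most $A$ entries. The KL drift, $\varphi(x)=x\ln x$, has $\kappa=A$. The **Tsallis drift**, $\varphi(x)=-4\sqrt x$, has $\kappa=\sqrt A$. Its use to remove logarithms in bandit problems goes back to Audibert and Bubeck (2009).

## 3 Analysis

Table 1 compares the available guarantees after $N$ rollouts.

| Result | Access and assumptions | Guarantee | Applies to |
|---|---|---|---|
| Hu et al. | Exact advantages, $W=1$ | Asymptotic | Limit points |
| RTPO | Forks, exploration assumed | Asymptotic | Limit |
| Barua–Khodadadian | Generative model | Minimax up to logarithms | Last iterate |
| Bai et al.; Fiegel et al. | Rollouts, history-level | $\widetilde O(\mathrm{poly}(T)\sqrt{Z/N})$ | Average |
| Levy et al.; Li–Tsuchiya; Zhang | Rollouts, state-level | $\widetilde O(\mathrm{poly}(T)\sqrt{SA/N})$ | Average |
| **Theorem 1** | Rollouts, history-level | $35\sqrt{Z/N}$ | Last iterate |
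| **Theorem 2** | Rollouts, state-level | $O(T^2\sqrt{SA/N})$ | Last iterate |

*Table 1: Guarantees for multi-turn policy optimization.*

### 3.1 Drift, Order and Baseline Analysis

Appendix E proves the following.

- **The drift must be restricted.** With a squared Euclidean drift, exact reverse-order updates can stop at value $1/2$ when $J^*=1$, even from a full-support policy (Proposition 1). So Theorem 2 of Hu et al. does not hold for every drift.
- **The order must be close to reversed.** If a fixed order updates some $m$ turns in their execution order, it needs $\Omega(A^m)$ rollouts on a task with $S=2$ (Theorem 4a). The forward and simultaneous orders need $\Omega(A^T)$. Only the reverse order has $m=1$.
- **The baseline must change.** The group-mean baseline needs $\Omega(A^T)$ rollouts under every order (Theorem 4b).

### 3.2 Summary: Monotonicity versus Efficiency

The argument of Hu et al. starts from monotone improvement. That property cannot be kept: **an on-policy method that improves in expectation on every task needs $\Omega(A^T)$ rollouts on some task with $S=2$** (Theorem 4c). We replace it with a potential function that decreases in expectation, up to a second-order term.

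## 4 Method

**Sampled SeeUPO** rests on two principles.

1. Use the largest possible reward as the baseline, so that the ratio of each sampled action is at most one. The effect of high baselines on exploration was observed by Chung et al. (2021).
2. Take larger steps at rarely visited states, so that the expected step at a state does not shrink when the policy avoids it.

### 4.1 Theoretical Framework: The Sampled Reverse Sweep

> **Algorithm 1: Sampled SeeUPO**
>
> **Input:** a full-support policy $\pi_1$, an admissible $\varphi$, positive numbers $\eta_1,\dots,\eta_T$ and $\gamma_1,\gamma_2,\dots$, and a weight rule.
>
> For $k=1,2,\dots$:
>
> 1. Draw one rollout from $\pi_k$ and set $\ell_{T+1}=1-R$.
> 2. For $t=T,\dots,1$, obtain a weight $\omega_t\ge0$ and a flag $\chi_t\in\{0,1\}$ from the weight rule, and set
> $$\pi_{k+1}(\cdot|s_t)=\arg\min_p\Big\{\gamma_k\eta_t\omega_t\,\frac{p(a_t)}{\pi_k(a_t|s_t)}\,\ell_{t+1}+B\big(p,\pi_k(\cdot|s_t)\big)\Big\},\tag{2}$$
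> $$\ell_t=\chi_t\,\frac{\pi_{k+1}(a_t|s_t)}{\pi_k(a_t|s_t)}\,\ell_{t+1}.\tag{3}$$
> 3. Leave the policy unchanged at all other states.

**Policy Update.** When $\chi_t\equiv1$, (2) is the one-sample form of (1), with $\hat A=R-1$ and a weighted Bregman drift. Recursion (3) is then Equation 8 of Hu et al., with their $M^t$ equal to $-\ell_t$.

**Theoretical Guarantees.** With path weights or fresh clocks, defined below, $J(\pi_k)\to J^*$ almost surely whenever $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. With the Tsallis drift and linearly decreasing $\gamma_k$, Theorems 1 and 2 give the following bounds.

| Weight rule | Task | Bound on $J^*-\mathbb EJ(\pi_K)$ | Expected rollouts |
|---|---|---|---|
| Path weights | History-level | $35\sqrt{Z/K}$ | $K$ |
| Fresh clocks | State-level | $10T\sqrt{SA/K}$ | $\le(1+ST)K$ |
| Pooled clocks | State-level | $675\,T^{3/2}\sqrt{SA/K}$ | $\le17TK$ |

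### 4.2 Practical Methods

Write $d_k=d^{\pi_k}$. A *probe* is an additional rollout whose reward is ignored.

**Path Weights.** In a history-level task, take $\omega_t=1/x^{\pi_k}(s_t)$ and $\chi_t=1$.

**Fresh Clocks.** Separately for each $t$, draw probes from $\pi_k$ until one visits $s_t$. Let $\omega_t$ be a sum of independent standard exponential variables, one per probe, and let $\chi_t=1$. Then $\omega_t$ is exponential with rate $d_k(s_t)$. An iteration uses $\sum_s d_k(s)/d_k(s)\le ST$ probes in expectation. This is a continuous-time version of geometric resampling (Neu and Bartók, 2013).

**Pooled Clocks.** This rule shares probes among iterations while the policy moves slowly, an idea also used by Zanette et al. (2021). Fix $\theta>0$ and the number of iterations $K$. An epoch that starts at iteration $k_0$ lasts
$$G=\min\{K,\lceil1/(\theta\gamma_{k_0})\rceil\}$$
iterations, or until iteration $K$.

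At the start of the epoch, separately for each turn $t$, draw $\mathrm{Poisson}(8G)$ probes from $\pi_{k_0}$. Give each probe an independent uniform time stamp in $[0,4G]$, and file it under its turn-$t$ state. Each file has a pointer, initially at $0$.

At iteration $k$, read the file of $s_t$ in time order, starting after its pointer. Accept a probe $(s'_v,a'_v)_v$ with probability
$$\frac12\prod_{v<t}\frac{\pi_k(a'_v|s'_v)}{\pi_{k_0}(a'_v|s'_v)}.\tag{4}$$
Move the pointer to the first accepted stamp and set $\chi_t=1$. If no probe is accepted, move it to $4G$ and set $\chi_t=0$. The weight $\omega_t$ is the distance moved.

## 5 Conclusions

The reverse sweep does not need exact advantages. With a constant baseline and a weighted drift, it converges globally from sampled rollouts, and its last iterate attains the minimax rate in the multi-turn contextual bandit. The update order can decide between polynomial and exponential sample complexity.

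**Limitations and Future Work.** Our results are theoretical and concern tabular policies, without clipping or shared parameters. The rates hold in expectation and use a known budget $K$. The bound $\sqrt{Z/N}$ is shown to be tight only for $W=1$. There, averaging the iterates of a minimax bandit algorithm over whole transcripts gives the same order, so the new point is that the last iterate of a turn-by-turn update attains it. The best regret bounds cited above have a smaller power of $T$ than Theorem 2. Theorem 4 does not cover orders that are redrawn at every iteration.

## Appendix A: The One-Sweep Inequality

This appendix proves the inequality behind all our upper bounds. Let $\mathcal F_k$ contain everything revealed before iteration $k$. For pooled clocks, it contains only the parts of the files that have been read. Write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$.

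### A.1 A Single Mirror Step

**Lemma 1 (Mirror Path).** Let $\pi$ be a positive probability vector, $a$ an action and $\ell\in[0,1]$. Put $q=\ell e_a/\pi_a$ and
$$p(u)=\arg\min_p\{u\langle q,p\rangle+B(p,\pi)\},\qquad u\ge0.$$
Then $p(u)$ is positive, $p_a(u)$ is nonincreasing, and the other coordinates are nondecreasing. Moreover:

1. For every probability vector $\nu$, $\;B(\nu,p(u))-B(\nu,\pi)=\int_0^u\langle q,\nu-p(v)\rangle\,dv$.
2. $\pi_a-p_a(u)\le u/(\pi_a\varphi''(\pi_a))$.
3. For the Tsallis drift, $p_b(u)\le e^{u\sqrt A}\pi_b$ for every $b$.

*Proof.* Admissibility gives $\varphi'(0+)=-\infty$, so the minimizer is positive. It satisfies $\varphi'(p_b)=\varphi'(\pi_b)-uq_b+\Lambda(u)$ for a multiplier $\Lambda(u)$. By the implicit function theorem and $\sum_b\dot p_b=0$,
$$\dot p_b=\frac{\lambda-q_b}{\varphi''(p_b)},\qquad \lambda=q_a\frac{1/\varphi''(p_a)}{\sum_b1/\varphi''(p_b)}\in[0,q_a].$$
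This gives the monotonicity. Part 1 follows from
$$\frac d{du}B(\nu,p(u))=-\sum_b\varphi''(p_b)\dot p_b(\nu_b-p_b)=\langle q,\nu-p(u)\rangle .$$
Part 2 follows from $-\dot p_a\le q_a/\varphi''(p_a)\le q_a/\varphi''(\pi_a)$. For part 3, we have $\varphi''(x)=x^{-3/2}$ and $q_ap_a\le1$. Hence $\dot p_b/p_b\le\lambda\le1/\sum_{b'}p_{b'}^{3/2}\le\sqrt A$. ∎

In particular, every $\pi_k$ has full support and $0\le\ell_t\le\ell_{t+1}\le1$.

### A.2 Valid Weights

**Definition 1 (Valid Weight Rule).** A rule is valid with constants $c(s)>0$, fixed across iterations, if the following two conditions hold.

- Given $\mathcal F_k$, the rollout and $R$, the pairs $(\omega_t,\chi_t)$ are independent. The law of the $t$-th pair depends only on $\mathcal F_k$ and $s_t$.
- Under that law, with $w=c(s_t)/d_k(s_t)$, every bounded nonincreasing $f\ge0$ satisfies
$$\mathbb E\,\omega_t\le w,\qquad \mathbb E\int_0^{\omega_t}f(v)\,dv\ge w\,\mathbb E[\chi_tf(\omega_t)].\tag{5}$$

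Path weights are valid with the $c(s)$ of Section 2.1, because $\omega_t=w$ and $f$ is nonincreasing.

Next suppose that $\omega_t=\min\{\xi_t,b(s_t)\}$ and $\chi_t=\mathbf 1\{\xi_t\le b(s_t)\}$. Here the budgets $b(s)\in[0,\infty]$ are $\mathcal F_k$-measurable, and the $\xi_t$ are conditionally independent exponentials with rates $d=d_k(s_t)$. Then $\mathbb E\omega_t\le1/d$, and
$$\mathbb E\int_0^{\omega_t}f(v)\,dv=\int_0^{b(s_t)}e^{-dv}f(v)\,dv=\frac1d\,\mathbb E[\chi_tf(\omega_t)].\tag{6}$$
Such a rule is therefore valid with $c\equiv1$. Fresh clocks are the case $b\equiv\infty$.

### A.3 A Full Sweep

Define
$$\Phi(\nu,\pi)=\sum_{t=1}^T\sum_{s\in\mathcal S_t}\frac{d^\nu(s)}{\eta_tc(s)}B\big(\nu(\cdot|s),\pi(\cdot|s)\big),\qquad \sigma=\kappa\sum_{t=1}^T\eta_t\sum_{s\in\mathcal S_t}c(s).$$

**Lemma 2 (One-Sweep Inequality).** For a valid rule and any $\mathcal F_k$-measurable policy $\nu$,
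$$\mathbb E_k\Phi(\nu,\pi_{k+1})\le\Phi(\nu,\pi_k)-\gamma_k\big(J(\nu)-J(\pi_k)\big)+\gamma_k^2\sigma+\gamma_k\sum_t\mathbb P_k(\chi_t=0).$$

*Proof.* **Step 1 (Backward Recursion).** For $s\in\mathcal S_t$, put
$$h(s)=\mathbb E_k[\ell_t\mid s_t=s],\qquad h(s,a)=\mathbb E_k[\ell_{t+1}\mid s_t=s,a_t=a].$$
Because the order is reversed, $\ell_{t+1}$ depends only on $R$ and on the states, actions, weights and flags of the turns after $t$. By the Markov property,
$$h(s,a)=\sum_{s'}P(s'|s,a)h(s')\quad(t<T),\qquad h(s,a)=1-\mathbb E[R|s,a]\quad(t=T).\tag{7}$$

**Step 2 (One State).** Condition on $s_t=s$, $a_t$ and $\ell_{t+1}$. By Definition 1, the last two do not affect the law of $(\omega_t,\chi_t)$. Apply Lemma 1 with $\pi=\pi_k(\cdot|s)$, $a=a_t$ and $\ell=\ell_{t+1}$. The function $f(v)=\langle q,p(\gamma_k\eta_tv)\rangle$ is nonnegative and nonincreasing, and $\ell_t=\chi_tf(\omega_t)$.

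By Lemma 1(1), the change in $B(\nu(\cdot|s),\cdot)$ is
$$\Delta(s)=\gamma_k\eta_t\Big(\omega_t\langle q,\nu(\cdot|s)\rangle-\int_0^{\omega_t}f(v)\,dv\Big).$$
Apply (5), and then average over $a_t$ and $\ell_{t+1}$. The state is visited with probability $d_k(s)$, and $\Delta(s)=0$ otherwise. Hence
$$\mathbb E_k\Delta(s)\le\gamma_k\eta_tc(s)\Big(\sum_a\nu(a|s)h(s,a)-h(s)\Big).$$

**Step 3 (Telescoping over Turns).** Multiply by $d^\nu(s)/(\eta_tc(s))$ and sum over all states. By (7), the positive terms of turn $t$ cancel the negative terms of turn $t+1$. What remains is
$$\mathbb E_k\Phi(\nu,\pi_{k+1})-\Phi(\nu,\pi_k)\le\gamma_k\big(1-J(\nu)-\mathbb E_k\ell_1\big).\tag{8}$$

**Step 4 (Size of the Bias).** By (3) and Lemma 1(2),
$$\ell_{t+1}-\ell_t\le\mathbf 1\{\chi_t=0\}+\frac{\gamma_k\eta_t\omega_t}{\pi_k(a_t|s_t)^2\,\varphi''(\pi_k(a_t|s_t))}.$$
By (5), the last term has expectation at most $\gamma_k\eta_t\kappa\sum_{s\in\mathcal S_t}c(s)$. Sum over $t$ and use $\mathbb E_k\ell_{T+1}=1-J(\pi_k)$ to obtain
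$$\mathbb E_k\ell_1\ge1-J(\pi_k)-\gamma_k\sigma-\sum_t\mathbb P_k(\chi_t=0).$$
Substituting this into (8) completes the proof. ∎

**Discussion.** Step 3 averages under the comparator $\nu$ and incurs no error. Step 4 incurs the error, but averages under $\pi_k$, where $d_k(s)$ cancels the weight. This is why no ratio $d^\nu/d_k$ appears and no coverage assumption is needed.

## Appendix B: Global Optimality of Sampled SeeUPO

**Theorem 1 (Global Optimality from Samples).** Run Algorithm 1 with path weights on a history-level task, or with fresh clocks on any task.

1. (**Almost sure convergence**) Let $\varphi$ be admissible, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. Almost surely, the rollout law of $\pi_k$ converges to that of an optimal policy. In particular, $J(\pi_k)\to J^*$ and every limit point of $(\pi_k)$ is optimal.
2. (**Last-iterate rate**) Use the Tsallis drift, a uniform $\pi_1$ and $\gamma_k=(K+1-k)/K$. With path weights and $\eta_t=2\sqrt{nW^{t-1}/(A^{t-1}K)}$,
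$$J^*-\mathbb EJ(\pi_K)\le35\sqrt{Z/K}.$$
With fresh clocks and $\eta_t=2/\sqrt{SK}$, the bound is $10T\sqrt{SA/K}$.

The rate uses the following lemma. Its proof is the suffix argument of Shamir and Zhang (2013), with the linear schedule of Zamani and Glineur (2023) and Defazio et al. (2023). Fix an optimal policy $\pi^*$ and write $g_k=J^*-\mathbb EJ(\pi_k)$.

**Lemma 3 (Suffix Averages).** Let $\gamma_k=(K+1-k)/K$ and $\alpha,\beta\ge0$. Suppose a valid rule satisfies
$$\gamma_k\sigma+\sum_t\mathbb P(\chi_t=0\text{ at iteration }k)\le\alpha\gamma_k+\beta\qquad(k\le K).$$
Then for $1\le m\le K$, the $\gamma$-weighted average of $g_{K-m+1},\dots,g_K$ is at most
$$\frac{2\Phi(\pi^*,\pi_1)}K+3\alpha+\beta\Big(3+2\ln\frac Km\Big).$$

*Proof.* With all sums ending at $K$, put
$$\Gamma_j=\sum_{k\ge j}\gamma_k,\qquad \bar g_j=\frac1{\Gamma_j}\sum_{k\ge j}\gamma_kg_k,\qquad E_j=\sum_{k\ge j}\gamma_k(\alpha\gamma_k+\beta).$$
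Take expectations in Lemma 2. Sum from $k=1$ with $\nu=\pi^*$, and from $k=j$ with $\nu=\pi_j$. All the expectations are finite by induction on $k$. Since $\Phi\ge0$ and $\Phi(\pi_j,\pi_j)=0$,
$$\Gamma_1\bar g_1\le\Phi(\pi^*,\pi_1)+E_1,\qquad \Gamma_j(\bar g_j-g_j)\le E_j.$$
The identity $\Gamma_{j+1}(\bar g_{j+1}-\bar g_j)=\gamma_j(\bar g_j-g_j)$ now gives $\bar g_{j+1}-\bar g_j\le E_j(1/\Gamma_{j+1}-1/\Gamma_j)$. Summing over $j<i$, where $i=K-m+1$, yields
$$\bar g_i\le\frac{\Phi(\pi^*,\pi_1)}{\Gamma_1}+\sum_{k=1}^K\frac{\gamma_k(\alpha\gamma_k+\beta)}{\Gamma_{\min\{k+1,i\}}}.$$
We have $\Gamma_1\ge K/2$, and $\gamma_k/\Gamma_{k+1}=2/(K-k)$ for $k<K$. The coefficient of $\alpha$ is largest when $i=K$, and then equals
$$\frac1K\Big(1+\sum_{r=1}^{K-1}\frac{2(r+1)}r\Big)\le3.$$
The coefficient of $\beta$ is $1+\sum_{r=m}^{K-1}2/r\le3+2\ln(K/m)$. ∎

*Proof of Theorem 1.* Both rules have $\chi_t\equiv1$.

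**Step 1 (Convergence of the Potential).** We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E_kV_{k+1}\le V_k-U_k+b_k$ with $\sum b_k<\infty$, then almost surely $V_k$ has a finite limit and $\sum U_k<\infty$.

Apply this to Lemma 2 for each of the finitely many deterministic optimal policies $\nu$. Almost surely, $\Phi(\nu,\pi_k)$ converges for all of them, and $\sum_k\gamma_k(J^*-J(\pi_k))<\infty$. We work on this event.

**Step 2 (All Optimal Comparators).** Expanding $B$ shows that
$$\Phi(\nu,\pi)=C(\nu)+\sum_{s,a}d^\nu(s)\nu(a|s)F_\pi(s,a),$$
where $C$ does not depend on $\pi$ and $F_\pi$ does not depend on $\nu$. By drawing one action per state in advance, we can write $d^\nu(s)\nu(a|s)$ as a convex combination of the same quantities for deterministic policies. If $\nu$ is optimal, so is every component with positive weight. Hence $\Phi(\nu,\pi_k)$ converges for every optimal $\nu$.

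**Step 3 (Identification of the Limit).** Since $\sum\gamma_k=\infty$, we have $\limsup J(\pi_k)=J^*$. By compactness, some subsequence converges to an optimal policy $\bar\pi$.

Along this subsequence, $\Phi(\bar\pi,\pi_k)\to0$. For positive coordinates of $\bar\pi$ this is continuity. For zero coordinates it follows from
$$0\le\varphi(0)-\varphi(x)+x\varphi'(x)\le\varphi(0)-\varphi(x)+x\varphi'(1)\to0\qquad(x\to0).$$
By Step 2, $\Phi(\bar\pi,\pi_k)\to0$ along the whole sequence. Since $B(p,p')\ge\varphi''(1)\|p-p'\|_2^2/2$, we get $\pi_k(\cdot|s)\to\bar\pi(\cdot|s)$ whenever $d^{\bar\pi}(s)>0$. So the probability of every trajectory in the support of $\bar\pi$ converges to its probability under $\bar\pi$. This proves part 1.

**Step 4 (Rate).** Suppose that $\sum_{s\in\mathcal S_t}d^{\pi^*}(s)/c(s)\le X_t$ and $\sum_{s\in\mathcal S_t}c(s)\le Y_t$. The Tsallis drift has $\kappa=\sqrt A$ and $B(\nu,\text{uniform})\le4\sqrt A$. Apply Lemma 3 with $m=1$, $\alpha=\sigma$ and $\beta=0$. For $\eta_t=2\sqrt{X_t/(Y_tK)}$, it gives
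$$g_K\le\sqrt A\sum_t\Big(\frac{8X_t}{\eta_tK}+3\eta_tY_t\Big)=10\sum_t\sqrt{\frac{AX_tY_t}K}.$$
For fresh clocks, take $X_t=1$ and $Y_t=S$.

For path weights, $d^{\pi^*}/c=x^{\pi^*}$. From one turn to the next, $\sum_sx^{\pi^*}(s)$ grows by a factor of at most $W$, and $\sum_sc(s)$ by a factor of at most $A$. So we may take $X_t=nW^{t-1}$ and $Y_t=A^{t-1}$. Since $AW\ge2$,
$$g_K\le\frac{10}{1-2^{-1/2}}\sqrt{\frac ZK}\le35\sqrt{\frac ZK}.\qquad∎$$

## Appendix C: Detailed Proofs for Pooled Clocks

**Theorem 2 (State-Level Rate).** Let $K\ge144SAT$. Run Algorithm 1 with pooled clocks, the Tsallis drift, a uniform $\pi_1$, and
$$\gamma_k=\frac{K+1-k}K,\qquad \eta_t=\eta=\frac1{\sqrt{STK}},\qquad\theta=12\eta T\sqrt A.$$
Then
$$J^*-\mathbb EJ(\pi_K)\le675\,T^{3/2}\sqrt{SA/K}.$$
The algorithm uses $K$ training rollouts and a Poisson number of probes with mean at most $16TK$. Hence $O(T^4SA/\varepsilon^2)$ rollouts give expected suboptimality at most $\varepsilon$, for every $\varepsilon\in(0,1]$.

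*Proof.* The epochs are deterministic and their values of $G$ sum to at most $2K$. This gives the probe count. The assumption on $K$ gives $\theta\le1$, so $G\le2/(\theta\gamma_{k_0})$.

**Step 1 (Slow Growth within an Epoch).** The weights used at one state during an epoch sum to at most $4G$. The steps $\gamma_k\eta\omega_t$ at that state therefore sum to at most $8\eta/\theta=2/(3T\sqrt A)$. By Lemma 1(3), for $i\le k$ in the same epoch,
$$\pi_k(a|s)\le2^{1/T}\pi_i(a|s),\qquad\text{and hence}\qquad d_k(s)\le2d_i(s).\tag{9}$$
In particular, (4) is at most one.

**Step 2 (Validity).** At the start of an epoch, the files are independent marked Poisson processes. This holds across turns by construction, and within a turn by Poisson splitting. Each reading ends at a stopping time of the file being read. By the strong Markov property and induction, the unread parts remain independent Poisson processes with their original intensities, given $\mathcal F_k$. They are also independent of the next training rollout and its reward.

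The probes for turn $t$ arrive at rate $2$. Thinning the file of $s\in\mathcal S_t$ by (4) leaves the rate
$$\mathbb E_{\pi_{k_0}}\Big[\mathbf 1\{s_t=s\}\prod_{v<t}\frac{\pi_k(a_v|s_v)}{\pi_{k_0}(a_v|s_v)}\Big]=d_k(s).$$
The rule thus has the form covered by (6), with $b(s)$ equal to the unread length of the file. It is valid with $c\equiv1$, and $\sigma\le\eta ST\sqrt A$.

**Step 3 (Files Rarely Run Out).** Fix a state $s$. Write $d_k=d_k(s)$, and let $y_k$ be its pointer at the start of iteration $k$. The probability that $s$ is visited at iteration $k$ and receives flag $0$ is
$$\mathbb E\big[d_ke^{-d_k(4G-y_k)}\big]\le\frac1{eG}+\mathbb E\big[d_k\mathbf 1\{y_k>3G\}\big].\tag{10}$$
Fix $x>0$. Whenever $d_i>2x$,
$$\mathbb E_i\,e^{x(y_{i+1}-y_i)}\le1-d_i+\frac{d_i^2}{d_i-x}\le1+2x\le e^{2x}.$$
Within the epoch, the process
$$e^{xy_i-2x(i-k_0)}\,\mathbf 1\{d_j>2x\text{ for all }k_0\le j<i\}$$
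is therefore a supermartingale that starts at $1$. By (9), its indicator at $i=k$ equals one when $d_k>4x$. Since $k-k_0\le G$, Markov's inequality gives
$$\mathbb P(d_k>4x,\ y_k>3G)\le e^{-Gx}.$$
Integrating over $x$ bounds the last term of (10) by $4/G$. Summing over states,
$$\sum_t\mathbb P(\chi_t=0\text{ at iteration }k)\le5ST/G.$$

**Step 4 (Error Coefficients).** We have $1/G\le\theta\gamma_{k_0}+1/K$. Also $\gamma_{k_0}-\gamma_k\le(G-1)/K\le1/(\theta\gamma_{k_0}K)$, which implies $\gamma_{k_0}-\gamma_k\le(\theta K)^{-1/2}$. Finally, $\theta K\ge\sqrt{K/S}\ge1$. So Lemma 3 applies with
$$\alpha=\eta ST\sqrt A+5ST\theta,\qquad\beta=10ST\theta\,(K/S)^{-1/4}.$$
Take $m=\lceil\sqrt{SK}\rceil\le K$. Then $3+2\ln(K/m)\le3+\ln(K/S)\le4(K/S)^{1/4}$. Since $\Phi(\pi^*,\pi_1)\le4T\sqrt A/\eta$, the weighted average $\bar g$ of the last $m$ gaps satisfies
$$\bar g\le\frac{8T\sqrt A}{\eta K}+3\eta ST\sqrt A+55ST\theta.$$

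**Step 5 (From the Suffix to the Last Iterate).** Replace $\pi_k$ by $\pi_{k+1}$ one turn at a time, from $T$ down to $1$. At turn $t$, only the state $s_t$ changes. By Lemma 1(2), the change has total variation at most $\gamma_k\eta\omega_t$. Thus
$$|J(\pi_{k+1})-J(\pi_k)|\le\gamma_k\eta\sum_td_k(s_t)\omega_t.$$
By (5), $|g_{k+1}-g_k|\le T\eta\gamma_k$. Therefore $g_K\le\bar g+T\eta m^2/K\le\bar g+4T\eta S$.

Put $U=T^{3/2}\sqrt{SA/K}$, so that $ST\theta=12U$. Then $g_K\le(8+3+660+4)U=675U$. ∎

## Appendix D: Minimax Lower Bound

The proof below is the standard change-of-measure argument for bandits.

**Theorem 3 (Matching Lower Bound).** Let $W=1$ and $N\ge Z=nA^T$. For any algorithm that uses $N$ rollouts and returns a policy $\hat\pi$, some history-level task with Bernoulli rewards has
$$J^*-\mathbb EJ(\hat\pi)\ge\tfrac1{28}\sqrt{Z/N}.$$
For state-level tasks, any $T$ and $N\ge SA$, the same holds with $SA$ in place of $Z$.

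*Proof.* Let the prompts be uniform and put $\Delta=\frac14\sqrt{Z/N}$. For each prompt $x$, draw a hidden action sequence $z_x$ uniformly and independently. The mean reward is $\frac12+\Delta$ on $z_x$ and $\frac12$ elsewhere.

Fix $x$ and the hidden sequences of the other prompts. Let $\mathbb P_z$ be the law of the run when $z_x=z$. Let $\mathbb P_0$ be its law when all means at $x$ equal $\frac12$. If $N_z$ counts the rollouts with prompt $x$ and actions $z$, then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0N_z\le4\Delta^2\,\mathbb E_0N_z,\qquad\sum_z\mathbb E_0N_z=N/n.$$
By the inequalities of Pinsker and Jensen,
$$A^{-T}\sum_z\mathbb E_z\hat\pi(z|x)\le A^{-T}+\sqrt{2\Delta^2N/Z}\le\tfrac12+\tfrac1{\sqrt8}<\tfrac67.$$
The average suboptimality is therefore at least $\Delta/7$.

For the second claim, take one turn with $n=S$, and precede it by $T-1$ single-action turns that preserve the prompt. ∎

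## Appendix E: Necessity of the Drift, Order and Baseline Conditions

### E.1 Arbitrary Drifts

**Proposition 1 (Failure with Exact Advantages).** There are a two-turn task and a full-support initial policy that satisfy the hypotheses of Theorem 2 of Hu et al., and for which update (1) converges to value $1/2$ while $J^*=1$.

*Proof.* There is one prompt, and both turns have actions $\{0,1\}$. The reward is $1/2$ if $a_1=0$, and $a_2$ if $a_1=1$. Put $p=\pi(a_1=1)$ and $q=\pi(a_2=1|a_1=1)$.

Let the neighbourhood be the whole policy space. Let the drift be $\frac14\sum_{s\in\mathcal S_t}\|\bar\pi(\cdot|s)-\pi_k(\cdot|s)\|_2^2$. The policy after $a_1=0$ never changes. The remaining objectives in (1) are
$$p_k(q-q_k)-\tfrac12(q-q_k)^2\qquad\text{and}\qquad(p-p_k)(q_{k+1}-\tfrac12)-\tfrac12(p-p_k)^2.$$
From $p_1=q_1=1/8$, the unique maximizers are $q_2=1/4$ and $p_2=0$. This is a fixed point with value $1/2$. ∎

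**Discussion.** Step 3 of the proof of Hu et al. improves the policy at a single history. This does not increase (1) when the history has probability zero.

### E.2 Exponential Lower Bounds

We use the classical combination lock. Fix turns $t_1<\dots<t_m$ with $A$ actions each, and give every other turn one action. Each turn has at most two states, *on* and *off*, and the rollout starts on. It moves permanently to off if its action at some turn $t_j$ differs from a hidden key $z_j$.

A rollout *opens* the lock if it matches all $m$ keys, and then receives reward $1$. Any other rollout receives a Bernoulli reward with mean $b\in\{0,\frac12\}$. Thus $S=2$ and $J^*=1$.

**Theorem 4 (Exponential Lower Bounds).** Consider an algorithm with a fixed initial policy that draws a predetermined number of rollouts from each iterate, $N$ in total, and returns an iterate. Suppose that one of the following holds.

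- **(a) Order.** The update of turn $t_j$ uses only the rewards, independent randomness, and the states, actions, policies and visit probabilities of turns up to $t_j$.
- **(b) Baseline.** The policy does not change while all observed rewards are zero.
- **(c) Monotonicity.** On every task with Bernoulli rewards, $\mathbb EJ(\pi_{k+1})\ge\mathbb EJ(\pi_k)$ for all $k$.

If $N+1\le A^m/2$, then its expected suboptimality is at least $1/4$ on some lock.

*Proof.* Draw the keys uniformly and independently. Append one evaluation rollout from the returned policy. Take $b=0$ in cases (a) and (b), and $b=\frac12$ in case (c). The *null task* has the same transitions as the lock, but mean reward $b$ everywhere.

**Step 1 (Reduction to the Null Task).** Suppose that each of the $N+1$ rollouts opens the lock with probability $A^{-m}$ on the null task. The runs on the two tasks can be coupled to agree until the first opening. On the lock itself, the evaluation rollout then opens it with probability at most $(N+1)A^{-m}\le\frac12$. So the suboptimality, averaged over keys, is at least $(1-b)/2\ge\frac14$. It remains to verify the supposition.

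**Step 2 (Order).** On the null task, the joint law of all variables attached to turns up to $t_j$, over all iterations, does not depend on $z_j,\dots,z_m$. Given that a rollout matches the first $j-1$ keys, it therefore matches $z_j$ with probability $1/A$. Multiplying over $j$ gives $A^{-m}$.

**Step 3 (Baseline).** On the null task, every iterate equals $\pi_1$, which is independent of the keys.

**Step 4 (Monotonicity).** We adapt the unbiasedness argument of Börgers et al. (2004). Fix the keys, and let $o(\pi)$ be the probability that $\pi$ opens the lock. For $|\delta|\le\frac12$, consider the task with mean reward $\frac12+\delta$ on opening and $\frac12$ otherwise. There $J(\pi)=\frac12+\delta\,o(\pi)$, so (c) gives
$$\delta\,\big(\mathbb E_\delta\,o(\pi_k)-o(\pi_1)\big)\ge0.$$
The law of the run is within $N|\delta|$ of its null law in total variation. Letting $\delta\to0$ from both sides gives $\mathbb E_0\,o(\pi_k)=o(\pi_1)$. The average of $o(\pi_1)$ over the keys is $A^{-m}$. ∎

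**Discussion.** Single-action turns have importance ratio one. Condition (a) therefore covers simultaneous tabular updates, and sequential updates in any fixed order that treats $t_1,\dots,t_m$ in increasing order. It allows any turn-wise drift, clipping and step sizes. It also allows fresh clocks, which can be simulated from the visit probabilities. Condition (b) covers the group-mean baseline, since all its advantages vanish when all rewards are zero.

On locks with $m=T$, Algorithm 1 with fresh clocks reaches any fixed accuracy in $O(T^2A)$ iterations by Theorem 1. The same algorithm, run in the forward order, needs $\Omega(A^T)$ iterations.
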